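\documentclass[a4paper,DIV=11,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\St}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Determining path functionals from their response to time-independent changes of drift}
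\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected value of a path functional of a diffusion is a function of the drift. We ask whether this function, or equivalently its Taylor series at a single drift, determines the functional when the drift may depend only on the current position. We consider Brownian motion in $\R^d$ with an arbitrary bounded time-independent drift, stopped at a fixed time or on leaving a smooth bounded domain, and find three different critical dimensions. All bounded continuous functionals are determined if and only if $d\geq2$. Every bounded continuous functional has the same infimum as its expected value if and only if $d\geq3$. All bounded measurable functionals are determined up to null sets if and only if $d\geq4$. In the plane we also solve the tracking problem exactly. For a smooth immersed curve with finitely many self-intersections, all transversal, and with endpoints in general position, the supremum over drifts of the probability of following the curve to a sufficiently small tolerance is $\prod_z k_z^{-k_z}$, where $k_z$ is the number of visits of the curve to $z$.
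\end{abstract}

\section{Introduction}

A system that is modelled by a stochastic differential equation (SDE) is usually observed through averages. One applies a force, records the expected value of some functional of the trajectory, and studies how this value changes with the force. For functionals of the path up to an exponentially integrable stopping time, Lie \cite{Lie2021} studied the Fr\'echet derivatives of all orders of this map with respect to bounded changes of drift. The discussion of convexity in \cite[Section 4]{Lie2021} singles out the almost surely constant functionals, whose expected values do not respond to the drift at all. The application in \cite[Section 5.1]{Lie2021} is the method of Hartmann and Sch\"utte \cite{HS2012}, in which the noise is additive and the force depends on the current position only.

This raises a converse question. \emph{If the expected value of a path functional responds to no time-independent force, must the functional be constant?} For forces that may depend on the whole past, the martingale representation theorem shows that the answer is yes, and the first derivative suffices. A time-independent force has neither a clock nor a memory. It is a function of $d$ variables, while the unknown is a function on path space.

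Our first main result, Theorem \ref{thm:main}, answers the question for the SDE
\begin{equation}\label{eq:sde}
 \ud X_t=u(X_t)\ud t+\ud B_t
\end{equation}
in $\R^d$, where $u$ ranges over all bounded Borel vector fields and the solution is stopped at a fixed time or on leaving a smooth bounded domain. For bounded continuous functionals the answer is yes exactly when $d\geq2$. For bounded measurable functionals it is yes exactly when $d\geq4$. A third threshold lies in between: time-independent forces can drive the expected value of every bounded continuous functional to the infimum of that functional exactly when $d\geq3$.

The delicate case is the plane, where a curve may cross itself in a way that no small perturbation removes. Our second main result, Theorem \ref{thm:track}, gives the exact price of such crossings. If a generic smooth curve has $n$ double points, then the supremum over $u$ of the probability of following it to a small tolerance is $4^{-n}$. A point where $k$ branches meet transversally contributes the factor $k^{-k}$. Thus one cannot read off the value of a functional at a planar curve by steering the diffusion along it. We recover the value indirectly. We show that random walks on the graph drawn by the curve are limits of solutions to \eqref{eq:sde}, extract from their laws a sum over Eulerian trails, and use induction on the number of crossings.

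Several lines of earlier work are related. For path-dependent drifts, the attainable laws have a convex structure \cite{DV1971,BCRW2026}. For additive costs, mimicking theorems allow general controls to be replaced by Markov ones, see \cite{ABG2023}, and time-homogeneous generalised diffusions with one prescribed marginal are constructed in \cite{EHJT2013}. The last two results match marginals or expected occupation measures, and not laws of paths. For finite Markov chains, completeness of the transition counts is classical \cite{DW1978,Palma2017}, as is the fact that exchanging two blocks of a trajectory with the same endpoints does not change its probability \cite{DF1980}. What occupation measures reveal about a Brownian path is studied in \cite{WY1998,PPPY2001} and recently in \cite{ZZ2026}, and rewiring of Brownian paths appears in \cite{PPPY2001,Werner2016}. The threshold $d=4$ is obtained by combining these ideas with Doob's transform, and it is the part of our results that is closest to the literature. To our knowledge, the two thresholds for continuous functionals and the tracking formula are new.

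Their proofs also borrow ideas. The slowing of diffusion by a periodic potential goes back to \cite{LJ1962}, and the richness of limits of three-dimensional diffusion operators is known from \cite{CS2002}. Selection of a branch by small noise is as in \cite{BB1982}. Our upper bound for crossings uses a version of the two-path case of Fomin's total positivity \cite{Fomin2001}, which we prove by a maximum principle. The factor $1/4$ is familiar from decision problems in which the same junction is met twice without memory, such as that of the absent-minded driver \cite{PR1997}. Here the point is that no design of the drift near a crossing, however fine, does better.

Section \ref{sec:setup} fixes notation, and Section \ref{sec:derivatives} relates the question to Fr\'echet derivatives. We treat tracking in Section \ref{sec:tracking} and prove the three thresholds in Section \ref{sec:ident}. Section \ref{sec:application} draws consequences for optimal control. The proofs of three lemmas are deferred to Section \ref{sec:proofs}.

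\section{Setup}\label{sec:setup}

Let $\W$ be the space of continuous paths $w:[0,\infty)\to\R^d$ with $w_0=0$, with the topology of locally uniform convergence, coordinate process $X$, and natural filtration $(\F_t)_{t\geq0}$. Let $\A$ be the Banach space of bounded Borel maps $u:\R^d\to\R^d$ with the supremum norm. For $u\in\A$, the SDE \eqref{eq:sde} has a weak solution from every starting point $x$. These solutions are unique in law and form a strong Markov family. We write $\mu^u_x$ and $\E^u_x$ for the law and the expectation, and omit $x$ if $x=0$. Thus $\mu^0$ is Wiener measure.

A reference drift in $\A$ only translates $\A$, and a constant invertible diffusion matrix can be removed by a linear change of variables. We therefore include neither in \eqref{eq:sde}. The following assumption is in force throughout.

\begin{assumption}\label{asmp}
The stopping time is $\tau(w)=T\wedge\inf\{t\geq0: w_t\notin D\}$. Either $D$ is a bounded connected open set with smooth boundary that contains $0$ and $T\in(0,\infty]$, or $D=\R^d$ and $T\in(0,\infty)$.
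\end{assumption}

For every $u\in\A$ there is $\lambda_u>0$ with $\E^u[\exp(\lambda_u\tau)]<\infty$. Indeed, if $D$ is bounded, then a Brownian increment of size greater than $\operatorname{diam}D+\Vert u\Vert$ over a unit time interval forces an exit. By Girsanov's theorem the measures $\mu^u$ are equivalent on $\F_\tau$, so the phrase `almost surely' is unambiguous for functionals of the stopped path.

Write $w^\tau:=w_{\cdot\wedge\tau(w)}$. We equip the set $\St:=\{w^\tau:\tau(w)<\infty\}$ of stopped paths with the metric
\[
 \varrho(w,w'):=|\tau(w)-\tau(w')|+\sup_{t\geq0}|w_t-w'_t|,
\]
and denote the bounded continuous functions on $\St$ by $C_b(\St)$. For a bounded Borel function $\phi:\St\to\R$, let $\phi_\tau(w):=\phi(w^\tau)$. The \emph{response} of $\phi$ is
\[
 R_\phi:\A\to\R,\qquad R_\phi(u):=\E^u[\phi_\tau].
\]

Let $\K$ be the closure of $\{\mu^u:u\in\A\}$ under weak convergence of probability measures on $\W$. Call $w\in\W$ \emph{clean} if $\tau(w)<\infty$ and either $\tau(w)=T$ or $w$ lies outside $\overline D$ at times arbitrarily close to $\tau(w)$. The map $w\mapsto w^\tau$ is continuous at clean paths. Hence, if $\nu\in\K$ is carried by clean paths, then for $\phi\in C_b(\St)$ and open $O\subset\St$,
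\begin{equation}\label{eq:closure}
 \int\phi_\tau\ud\nu\in\overline{R_\phi(\A)},\qquad
 \nu(X^\tau\in O)\leq\sup_{u\in\A}\mu^u(X^\tau\in O).
\end{equation}

We call $\gamma\in\St$, with duration $\zeta:=\tau(\gamma)$, \emph{regular} if
\begin{enumerate}[label=(R\arabic*),itemsep=0pt]
 \item $\gamma$ is smooth on $[0,\zeta]$ and its derivative $\dot\gamma$ does not vanish there;
 \item either $\gamma_\zeta\in D$, or $\gamma$ meets $\partial D$ transversally at time $\zeta$;
 \item only finitely many pairs $s<t$ in $[0,\zeta]$ satisfy $\gamma_s=\gamma_t$, and for each of them $0<s<t<\zeta$ and the vectors $\dot\gamma_s,\dot\gamma_t$ are linearly independent.
\end{enumerate}
Let $k_z:=\#\{t\in[0,\zeta]:\gamma_t=z\}$. The point $z$ is \emph{multiple} if $k_z\geq2$ and \emph{double} if $k_z=2$. We use two standard consequences of smoothing and general position \cite[Chapters 2 and 3]{Hirsch1976}. If $d=2$, the regular paths whose multiple points are all double are dense in $\St$. If $d\geq3$, the regular paths without multiple points are dense in $\St$. For a path that ends on $\partial D$, one first replaces its last part by a short arc that meets $\partial D$ transversally, and keeps the end of this arc fixed.

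Finally, fix a finite $T_0\in(0,T)$ and an open ball $D_0$ about $0$ with $\overline{D_0}\subset D$, and let
\[
 E:=\{X_t\in D_0\text{ for all }t\leq T_0\}.
\]
Since $\tau>T_0$ on $E$, a bounded Borel function of $X|_{[0,T_0]}$ that vanishes off $E$ has the form $\phi_\tau$. If the function is continuous, then $\phi\in C_b(\St)$.

\section{Fr\'echet derivatives}\label{sec:derivatives}

In this section we show that the response is determined by its Taylor series at one drift, and that no finite part of the series can determine the functional. Given $u,v\in\A$, define the $\mu^u$-martingale $M^v_t:=\int_0^tv(X_s)\cdot(\mathrm{d}X_s-u(X_s)\ud s)$. Write $\mathcal E(M):=\exp(M-\frac12\langle M\rangle)$, and define the Hermite polynomials $H_n$ by $\exp(zx-\frac12z^2a)=\sum_{n\geq0}H_n(x,a)z^n/n!$.

\begin{proposition}\label{prop:analytic}
Let $\phi$ be bounded and Borel. Then $R_\phi$ is real analytic on $\A$, and
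\begin{equation}\label{eq:derivative}
 D^nR_\phi(u)(v,\ldots,v)=\E^u\left[\phi_\tau H_n(M^v_\tau,\langle M^v\rangle_\tau)\right].
\end{equation}
In particular, $R_\phi$ is constant if and only if its Fr\'echet derivatives of all orders $n\geq1$ vanish at some $u\in\A$.
\end{proposition}

\begin{proof}
By Girsanov's theorem, $R_\phi(u+v)=\E^u[\phi_\tau\mathcal E(M^v)_\tau]$. For complex $z=a+\mathrm ib$,
\[
 \left|\exp\left(zM^v_\tau-\tfrac12z^2\langle M^v\rangle_\tau\right)\right|^2
 =\mathcal E(4aM^v)_\tau^{1/2}\exp\left((3a^2+b^2)\langle M^v\rangle_\tau\right).
\]
By the Cauchy--Schwarz inequality, the expected value of this is at most $\E^u[\exp(6|z|^2\Vert v\Vert^2\tau)]^{1/2}$. Put $r:=(\lambda_u/6)^{1/2}$. Cauchy's formula on the circle $|z|=r/\Vert v\Vert$ gives
\[
 \tfrac1{n!}\left\Vert H_n(M^v_\tau,\langle M^v\rangle_\tau)\right\Vert_{L^2(\mu^u)}\leq\E^u[\exp(\lambda_u\tau)]^{1/4}\,(\Vert v\Vert/r)^n.
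\]
Thus the right-hand side of \eqref{eq:derivative} is a bounded homogeneous polynomial of degree $n$ in $v$, and these polynomials, divided by $n!$, sum to $R_\phi(u+v)$ uniformly on $\Vert v\Vert\leq r/2$. This proves analyticity and \eqref{eq:derivative}. For the last claim, apply the identity theorem on each line through $u$.
\end{proof}

\begin{remark}
For $n=1$, \eqref{eq:derivative} agrees with \cite[Lemma 3.6]{Lie2021}. For $n\geq2$ it contains bracket terms, as in $H_2(x,a)=x^2-a$, that are missing from \cite[Lemma 3.7]{Lie2021}. They are needed, because adding a constant to $\phi$ cannot change a derivative. The strict convexity asserted in \cite[Proposition 4.5]{Lie2021} would answer our question affirmatively in every dimension. It cannot hold as stated, since for bounded $\phi$ it would apply to both $\phi$ and $-\phi$. We use neither statement.
\end{remark}

\begin{proposition}\label{prop:finite}
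For every $d$ and $n$ there is a nonzero $\phi\in C_b(\St)$ such that $R_\phi$ and its first $n$ derivatives vanish at $u=0$.
\end{proposition}

\begin{proof}
Divide $[0,T_0]$ into $n+1$ intervals. On the $j$-th interval write the path as its chord plus a bridge, and let $r_j$ change the sign of this bridge. The maps $r_j$ commute and preserve $\mu^0$. Take a path close to $0$ whose $n+1$ bridges are all nonzero, and a continuous bump function supported in a small neighbourhood of it. Antisymmetrising this function under all the $r_j$ gives a nonzero continuous function $\phi_\tau$ that vanishes off $E$ and is odd under each $r_j$.

We may apply \eqref{eq:derivative} with $T_0$ in place of $\tau$. Both $M^v_{T_0}$ and $\langle M^v\rangle_{T_0}$ are sums of contributions from the $n+1$ intervals. So for $m\leq n$, the variable $H_m(M^v_{T_0},\langle M^v\rangle_{T_0})$ is a sum of products, each of which omits some interval $j$. Such a product is invariant under $r_j$, and hence orthogonal to $\phi_\tau$.
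\end{proof}

\section{Tracking}\label{sec:tracking}

We now determine how well a solution to \eqref{eq:sde} can follow a regular path. The first step is that a rapidly oscillating drift can suppress the noise. The proof is in Section \ref{sec:proofs}.

\begin{lemma}\label{lem:noise}
For $b\in\A$ and $0<\eta<1$, the law $\nu^{b,\eta}$ of the solution to $\ud Y_t=b(Y_t)\ud t+\sqrt\eta\ud B_t$, $Y_0=0$, belongs to $\K$.
\end{lemma}

\begin{corollary}\label{cor:simple}
If $\gamma$ is regular and has no multiple points, then there is a clean path $y$ with $y^\tau=\gamma$ and $\delta_y\in\K$.
\end{corollary}

\begin{proof}
Since $\gamma$ is an embedded arc, there is a smooth compactly supported vector field $b$ with $b(\gamma_t)=\dot\gamma_t$ on $[0,\zeta]$. Its integral curve $y$ from $0$ extends $\gamma|_{[0,\zeta]}$, and is clean by (R2). By Gronwall's inequality, $\nu^{b,\eta}\to\delta_y$ as $\eta\to0$.
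\end{proof}

For the rest of this section, let $d=2$.

\begin{theorem}\label{thm:track}
Let $\gamma\in\St$ be a regular planar path. There is $\eps_0>0$ such that for $0<\eps<\eps_0$,
\[
 \sup_{u\in\A}\mu^u\left(\varrho(X^\tau,\gamma)<\eps\right)=\prod_z k_z^{-k_z},
\]
where the product runs over the multiple points of $\gamma$.
\end{theorem}

For the lower bound we associate a directed graph to $\gamma$. Prolong $\gamma|_{[0,\zeta]}$ smoothly to a slightly longer interval $[0,\zeta']$, without creating multiple points. By (R2) we may take the new arc to lie in $D$ if $\gamma_\zeta\in D$, and outside $\overline D$ otherwise. The vertices are the \emph{source} $0$, the multiple points, and the new endpoint, which we call the \emph{sink}. The edges are the arcs between consecutive visits to vertices, with the parametrisation inherited from the curve. Thus $k_z$ edges enter and $k_z$ edges leave a multiple point $z$.

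A \emph{route} $\omega$ is a finite directed walk from the source to the sink, and $N_e(\omega)$ is the number of times that it uses the edge $e$. We identify $\omega$ with the path in $\W$ that runs through its edges in order and then rests at the sink. Every route is clean. Let $p=(p_e)_e$ be positive numbers that sum to one over the edges leaving each vertex other than the sink. The Markov chain with these transition probabilities reaches the sink almost surely, so
\[
 \nu_p:=\sum_\omega\Big(\prod_ep_e^{N_e(\omega)}\Big)\delta_\omega
\]
is a probability measure on $\W$. The next lemma is also proved in Section \ref{sec:proofs}.

\begin{lemma}\label{lem:graph}
For every regular planar path and every such $p$, we have $\nu_p\in\K$.
\end{lemma}

For the upper bound we need a local inequality. Let $z\in\R^2$ and $k\geq2$, and let $e_1,\ldots,e_k$ be pairwise linearly independent unit vectors with unit normals $e_i^\perp$. Let $\Delta$ be the open disc of radius $r$ about $z$. Choose $\theta\in(0,\frac14)$ so small that any two of the strips $\{x:|(x-z)\cdot e_i^\perp|\leq\theta r\}$ meet only at distance less than $r/4$ from $z$. This condition does not depend on $r$. Define
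\begin{align*}
 S_i&:=\{x\in\Delta:|(x-z)\cdot e_i^\perp|<\theta r\},\\
 I_i&:=\{x\in S_i:(x-z)\cdot e_i<-r/4\},\\
 O_i&:=\{x\in\partial\Delta:|(x-z)\cdot e_i^\perp|<\theta r,\ (x-z)\cdot e_i>0\}.
\end{align*}
We think of $S_i$ as a lane with entrance $I_i$ and exit $O_i$. The exits are pairwise disjoint.

\begin{lemma}\label{lem:cross}
Let $u\in\A$, and let $g_i(x)$ be the $\mu^u_x$-probability that $X$ first leaves $S_i$ at a point of $O_i$. Then $\prod_{i=1}^kg_i(a_i)\leq k^{-k}$ for all $a_1\in I_1,\ldots,a_k\in I_k$.
\end{lemma}

\begin{proof}
Let $h_j(x)$ be the $\mu^u_x$-probability that $X$ first leaves $\Delta$ at a point of $O_j$. On $\partial S_j$ and $\partial\Delta$ respectively, $g_j$ and $h_j$ equal the indicator of $O_j$. We have $g_j\leq h_j$ on $S_j$ and $\sum_jh_j\leq1$. By Girsanov's theorem, $g_j>0$ on $S_j$ and $h_j>0$ on $\Delta$.

The functions are also continuous on these open sets. Indeed, by Girsanov's theorem and Pinsker's inequality, the exit distribution from a disc of radius $s$ differs from that of Brownian motion by $O(s)$ in total variation, uniformly in the starting point. By the strong Markov property, on any such disc inside its domain each function is within $O(s)$ of a harmonic function. Letting $s\to0$ gives continuity at the centre.

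We claim that
\begin{equation}\label{eq:fomin}
 g_i(a_i)g_j(a_j)\leq h_j(a_i)h_i(a_j),\qquad i\neq j.
\end{equation}
Let $0<c<g_i(a_i)/h_j(a_i)$. Let $U$ be the connected component of the open set $\{x\in S_i:g_i(x)>ch_j(x)\}$ that contains $a_i$, and let $\sigma$ be the exit time from $U$. By the strong Markov property,
\[
 0<g_i(a_i)-ch_j(a_i)=\E^u_{a_i}\left[g_i(X_\sigma)-ch_j(X_\sigma)\right].
\]
The integrand is zero if $X_\sigma\in S_i$, and nonpositive if $X_\sigma\in\partial S_i\setminus O_i$. Hence $\overline U$ meets $O_i$. So there is a curve in $S_i$, from $a_i$ to the set $\{(x-z)\cdot e_i>r/4\}$, along which $g_i>ch_j$. In the same way, for $0<c'<g_j(a_j)/h_i(a_j)$ there is a curve in $S_j$, from $a_j$ to $\{(x-z)\cdot e_j>r/4\}$, along which $g_j>c'h_i$.

The $i$-th and $j$-th strips intersect in a parallelogram. By the choice of $\theta$, the first curve contains an arc in this parallelogram that joins two opposite sides, and the second contains an arc that joins the other two. Since we are in the plane, the arcs have a common point. At that point $g_ig_j>cc'h_jh_i\geq cc'g_ig_j$, so $cc'<1$. This proves \eqref{eq:fomin}.

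Put $G:=\prod_ig_i(a_i)$. Multiplying \eqref{eq:fomin} over all pairs $i<j$ gives $G^{k-1}\leq\prod_{i\neq j}h_j(a_i)$. Moreover $G\leq\prod_ih_i(a_i)$. By the inequality of arithmetic and geometric means,
\[
 G^k\leq\prod_{i=1}^k\prod_{j=1}^kh_j(a_i)\leq\left(k^{-k}\right)^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:track}]
Choose $p_e=1/k_z$ for every edge $e$ that leaves a multiple point $z$. The prolonged curve is a route of $\nu_p$-probability $\prod_zk_z^{-k_z}$, and its stopped path is $\gamma$. Lemma \ref{lem:graph} and \eqref{eq:closure} give the lower bound for every $\eps>0$.

For the upper bound, consider a multiple point $z$ that is visited at times $t_1,\ldots,t_k$. Use the sets above with $e_i:=\dot\gamma_{t_i}/|\dot\gamma_{t_i}|$, taking the same $\theta$ and $r$ for all $z$. Put
\[
 s_i:=t_i-\frac{r}{2|\dot\gamma_{t_i}|},\qquad s_i':=t_i+\frac{2r}{|\dot\gamma_{t_i}|},\qquad \ell_i(t):=z+(t-t_i)\dot\gamma_{t_i}.
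\]
Fix $r$ so small that $|\gamma-\ell_i|<\theta r/2$ on $[s_i,s_i']$, and that the intervals $[s_i,s_i']$, for all $z$ and $i$, are pairwise disjoint and lie in $(0,\zeta)$. Let $\eps_0>0$ be smaller than $\theta r/2$ and than every $\zeta-s_i'$.

Suppose that $\varrho(X^\tau,\gamma)<\eps_0$. Then $\tau>s_i'$, and $|X-\ell_i|<\theta r$ on $[s_i,s_i']$. Since $\theta<\frac14$, it follows that $X_{s_i}\in I_i$, and that the first exit from $S_i$ after time $s_i$ occurs in $O_i$ and before time $s_i'$. This last event, including the condition $X_{s_i}\in I_i$, belongs to $\F_{s_i'}$ and has conditional probability at most $\sup_{I_i}g_i$ given $\F_{s_i}$. Conditioning successively on the disjoint intervals and using Lemma \ref{lem:cross}, we obtain
\[
 \mu^u\left(\varrho(X^\tau,\gamma)<\eps_0\right)\leq\prod_z\prod_{i=1}^{k_z}\sup_{I_i}g_i\leq\prod_zk_z^{-k_z}.\qedhere
\]
\end{proof}

\section{Identifiability}\label{sec:ident}

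We can now answer the question from the introduction. By Proposition \ref{prop:analytic}, the phrase `with constant response' below may be replaced by `for which all Fr\'echet derivatives of the response vanish at one given drift'.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{asmp} holds.
\begin{enumerate}[label=(\roman*)]
 \item Every $\phi\in C_b(\St)$ with constant response is constant if and only if $d\geq2$.
 \item The identity $\inf_{\A}R_\phi=\inf_{\St}\phi$ holds for every $\phi\in C_b(\St)$ if and only if $d\geq3$.
 \item Every bounded Borel $\phi$ with constant response is almost surely constant if and only if $d\geq4$.
\end{enumerate}
\end{theorem}

The negative statements in (i) and (iii) come from the next two lemmas. Both rest on the exchange of two pieces of path with the same endpoints. The second is proved in Section \ref{sec:proofs}.

\begin{lemma}\label{lem:d1}
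If $d=1$, there is a nonzero $\phi\in C_b(\St)$ with $R_\phi\equiv0$.
\end{lemma}

\begin{proof}
Choose $r>0$ with $[-4r,4r]\subset D$. Let $a,b,c$ be nonzero, nonnegative continuous functions supported in $[-2r,-r]$, $[-4r,-3r]$ and $[r,2r]$ respectively. Define
\[
 J(k_1,\ldots,k_4)(w):=\int_{0<t_1<\cdots<t_4<\tau(w)\wedge T_0}\prod_{i=1}^4k_i(w_{t_i})\ud t,
 \qquad\phi:=J(a,c,b,c)-J(b,c,a,c).
\]
Then $\phi\in C_b(\St)$. Consider a path that, on $[0,T_0]$, interpolates linearly between $0,-2r,2r,-4r,2r$. The first term of $\phi$ is positive on this path and the second is zero, so $\phi\neq0$.

Fix $u\in\A$ and $\lambda>0$. Let $\tau_D$ be the exit time from $D$, let $\sigma_0$ be the hitting time of $0$, and put
\[
 Gk(x):=\E^u_x\int_0^{\tau_D}e^{-\lambda t}k(X_t)\ud t,\qquad H(x):=\E^u_x\left[e^{-\lambda\sigma_0};\sigma_0<\tau_D\right].
\]
If $0$ separates $x$ from the support of $k$, then $Gk(x)=H(x)Gk(0)$. Let $m(s)$ be the $\mu^u$-expectation of the integral $J(a,c,b,c)$ with upper limit $\tau_D\wedge s$. By the Markov property,
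\[
 \lambda\int_0^\infty e^{-\lambda s}m(s)\ud s=G(aG(cG(bGc)))(0)=G(aH)(0)\,G(cH)(0)\,G(bH)(0)\,Gc(0).
\]
The right-hand side is symmetric in $a$ and $b$. By uniqueness of Laplace transforms, so is the continuous function $m$. Taking $s=T_0$ gives $R_\phi(u)=0$.
\end{proof}

\begin{lemma}\label{lem:d3}
If $d\leq3$, there is a bounded Borel $\phi$ with $R_\phi\equiv0$ and $\mu^0(\phi_\tau\neq0)>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with (ii). Let $d\geq3$. By Corollary \ref{cor:simple} and \eqref{eq:closure}, $\inf R_\phi\leq\phi(\gamma)$ for every regular $\gamma$ without multiple points. These paths are dense, so $\inf R_\phi\leq\inf\phi$, and the reverse inequality is clear. For $d=2$, take a regular $\gamma$ whose multiple points are $n\geq1$ double points. Let $\chi:\St\to[0,1]$ be continuous, with $\chi(\gamma)=1$ and with support in a sufficiently small ball about $\gamma$. By Theorem \ref{thm:track},
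\begin{equation}\label{eq:bump}
 0\leq R_\chi(u)\leq4^{-n}\qquad\text{for all }u\in\A,
\end{equation}
so the identity fails for $-\chi$. For $d=1$ it fails for $\phi$ or for $-\phi$, with $\phi$ as in Lemma \ref{lem:d1}.

For (i), the case $d=1$ is Lemma \ref{lem:d1}, and the case $d\geq3$ follows by applying (ii) to $\phi$ and $-\phi$. Let $d=2$. After subtracting a constant, we may assume that $R_\phi\equiv0$. By density, it suffices to prove that $\phi(\gamma)=0$ for every regular $\gamma$ whose multiple points are all double. We use induction on their number $n$.

By Lemma \ref{lem:graph} and \eqref{eq:closure},
\begin{equation}\label{eq:series}
 \sum_\omega\phi_\tau(\omega)\prod_ep_e^{N_e(\omega)}=0
\end{equation}
for all positive transition probabilities $p$ on the graph of $\gamma$. We first remove the normalisation of $p$. Let $a_e>0$ satisfy $\sum_ea_e<1$, where the sum is over all edges. For a vertex $z$, let $H(z)\in(0,\infty)$ be the sum of $\prod_ea_e^{N_e}$ over all walks from $z$ to the sink, so that $H=1$ at the sink. For an edge $e$ from $z$ to $z'$, put $p_e:=a_eH(z')/H(z)$. These are transition probabilities, and along every route $\prod_ep_e^{N_e}=H(0)^{-1}\prod_ea_e^{N_e}$. Hence \eqref{eq:series} holds with $a$ in place of $p$.

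The resulting power series in $(a_e)_e$ converges absolutely for $\sum_e|a_e|<1$ and vanishes on an open set. All its coefficients are therefore zero. The coefficient of $\prod_ea_e$ gives
\begin{equation}\label{eq:euler}
 \sum_{\omega\text{ Eulerian}}\phi_\tau(\omega)=0,
\end{equation}
where a route is Eulerian if it uses every edge exactly once. Such a route reaches $\gamma_\zeta$ at time $\zeta$, and is stopped there. It is determined by the way in which it pairs incoming with outgoing edges at the double points. The route that goes straight on at every double point contributes $\phi(\gamma)$ to \eqref{eq:euler}. If $n=0$, there is no other term.

Any other Eulerian route $\omega$ changes branch at some number $m\geq1$ of double points. Around a double point, the four edge ends appear in the cyclic order $\mathrm{in}_1,\mathrm{in}_2,\mathrm{out}_1,\mathrm{out}_2$, where the index names the branch of $\gamma$. A route that changes branch joins $\mathrm{in}_2$ to $\mathrm{out}_1$ and $\mathrm{in}_1$ to $\mathrm{out}_2$. Both pairs are adjacent, so the two corners can be rounded off into disjoint smooth arcs within an arbitrarily small disc, without changing their durations. Thus $\omega^\tau$ is a limit in $\St$ of regular paths with $n-m$ double points and no other multiple points. By the induction hypothesis and continuity, $\phi_\tau(\omega)=0$. Now \eqref{eq:euler} gives $\phi(\gamma)=0$.

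For (iii), the case $d\leq3$ is Lemma \ref{lem:d3}. Let $d\geq4$ and $R_\phi\equiv0$. For nonnegative $k\in C_c^\infty(\R^d)$, put $A_k:=\int_0^\infty k(X_t)\ud t$ and $h(x):=\E^0_x[\exp(-A_k)]$. If $G$ is the Green function of Brownian motion, then $h=1-G*(kh)$. Hence $h$ is smooth, has a bounded gradient, and solves $\frac12\sum_i\partial_i^2h=kh$. By Jensen's inequality, $h\geq\exp(-\Vert G*k\Vert_\infty)>0$. Therefore $u:=\nabla h/h\in\A$. By It\^o's formula and the Markov property, the density of $\mu^u$ with respect to $\mu^0$ on $\F_t$ is
\[
 \frac{h(X_t)}{h(0)}\exp\Big(-\int_0^tk(X_s)\ud s\Big)=\frac{\E^0[\exp(-A_k)\mid\F_t]}{h(0)}.
\]
It follows that $\E^0[\phi_\tau\exp(-A_k)]=0$. The variables $\exp(-A_k)$ are closed under multiplication and include $1$. By the monotone class theorem, $\E^0[\phi_\tau\mid\mathcal O]=0$, where $\mathcal O$ is the $\sigma$-algebra generated by the $A_k$.

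Since $d\geq4$, Brownian motion is transient and has no double points \cite{DEK1950}. So $\mu^0$ is carried by the Borel set $\W_0$ of injective paths that tend to infinity. A path $w\in\W_0$ is a homeomorphism onto its range, and this range is the support of its occupation measure $L_w$. If $w,w'\in\W_0$ and $L_w=L_{w'}$, then $w'=w\circ\vartheta$ for an increasing homeomorphism $\vartheta$ of $[0,\infty)$, and
\[
 t=L_{w'}(w'[0,t])=L_w(w[0,\vartheta(t)])=\vartheta(t).
\]
Hence countably many of the $A_k$ separate the points of $\W_0$. An injective Borel map between standard Borel spaces takes Borel sets to Borel sets \cite[Section 15.A]{Kechris1995}, so these variables generate the Borel $\sigma$-algebra of $\W_0$. Thus $\phi_\tau=\E^0[\phi_\tau\mid\mathcal O]=0$ almost surely.
\end{proof}

\begin{remark}\label{rem:stable}
Consider the linear map $\phi\mapsto R_\phi$ on $C_b(\St)$, with supremum norms on both sides. It has a nontrivial kernel for $d=1$, and it is an isometry for $d\geq3$. For $d=2$ it is injective, but by \eqref{eq:bump} its inverse is unbounded.
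\end{remark}

\begin{remark}
We do not settle the measurable version of (ii), namely whether $\inf R_\phi$ equals the essential infimum of $\phi_\tau$ for all bounded Borel $\phi$. It fails for $d\leq3$ by Lemma \ref{lem:d3}, and we leave the case $d\geq4$ open.
\end{remark}

\section{Application to first exit stochastic optimal control problems}\label{sec:application}

For $\lambda>0$ and a bounded cost $\phi$, the objective of \cite{HS2012} and \cite[Section 5]{Lie2021} takes the form
\[
 \Phi_\phi(u;\lambda):=\E^u\Big[\phi_\tau+\frac\lambda2\int_0^\tau|u(X_t)|^2\ud t\Big],\qquad u\in\A.
\]
Here $\phi$ may depend on the whole stopped path, and need not be a running cost plus a terminal cost.

\begin{corollary}
Suppose that Assumption \ref{asmp} holds.
\begin{enumerate}[label=(\roman*)]
 \item Let $d\geq2$, $\lambda>0$ and $\phi,\phi'\in C_b(\St)$. If $\Phi_\phi(\cdot\,;\lambda)=\Phi_{\phi'}(\cdot\,;\lambda)$ on a nonempty open subset of $\A$, then $\phi=\phi'$.
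 \item If $d\geq3$, then $\lim_{\lambda\downarrow0}\inf_{u\in\A}\Phi_\phi(u;\lambda)=\inf_\St\phi$ for every $\phi\in C_b(\St)$.
 \item If $d=2$, then for every $\delta>0$ there is a continuous $\phi:\St\to[0,1]$ with minimum $0$ such that $\Phi_\phi(u;\lambda)\geq1-\delta$ for all $u\in\A$ and $\lambda>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the difference of the objectives is $R_{\phi-\phi'}$, so we may apply Proposition \ref{prop:analytic} and Theorem \ref{thm:main}(i). In (ii), the control cost is finite for each $u$. The limit is therefore $\inf R_\phi$, and Theorem \ref{thm:main}(ii) applies. For (iii), take $\phi=1-\chi$ with $\chi$ as in \eqref{eq:bump} and $4^{-n}\leq\delta$.
\end{proof}

\paragraph{Time-independent and time-dependent controls.} No control of any kind can achieve a value below $\inf\phi$. So for $d\geq3$ and bounded continuous costs, the restriction to time-independent feedback loses nothing in the limit $\lambda\downarrow0$. The drifts that we construct are large and oscillatory, and we make no such claim for fixed $\lambda$. In the plane the restriction can lose almost everything, whereas a clock removes the obstruction. Given a smooth path $y$ with bounded derivative, the drift with components $\dot y^i_t-N\sgn(x^i-y^i_t)$ makes each $|X^i-y^i|$ a reflected Brownian motion with drift $-N$, which tends to zero as $N\to\infty$.

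\paragraph{Control variates.} The control variates $M^v_\tau$ in \cite[Section 5.2]{Lie2021} depend on the current control, when regarded as functions of the path. By Theorem \ref{thm:main}(iii), a nontrivial bounded function of the stopped path that has mean zero under every $u\in\A$ exists exactly when $d\leq3$. Hence for $d\geq4$ and bounded $\phi$, the variable $\phi_\tau$ is, up to null sets, the only bounded function of one stopped path that estimates $R_\phi(u)$ without bias for all $u\in\A$.

\section{Proofs}\label{sec:proofs}

It remains to prove Lemmas \ref{lem:noise}, \ref{lem:graph} and \ref{lem:d3}.

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Suppose first that $b$ is bounded and Lipschitz. Since $1/\eta>1$, we can choose a smooth, positive, $1$-periodic function $\sigma$ with
\[
 \int_0^1\sigma(y)^{-1}\ud y=1,\qquad\int_0^1\sigma(y)^{-2}\ud y=\eta^{-1}.
\]
For $\eps>0$, let $Y$ solve
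\[
 \ud Y^i_t=b^i(Y_t)\ud t+\sigma(Y^i_t/\eps)\ud B^i_t,\qquad Y^i_0=0,\qquad i=1,\ldots,d.
\]
The map $\vartheta_\eps(y):=\int_0^y\sigma(s/\eps)^{-1}\ud s$ is an increasing diffeomorphism of $\R$ that fixes every multiple of $\eps$. Hence $|\vartheta_\eps(y)-y|\leq\eps$. By It\^o's formula, $Z^i:=\vartheta_\eps(Y^i)$ satisfies
\[
 \ud Z^i_t=\Big(\frac{b^i(Y_t)}{\sigma(Y^i_t/\eps)}-\frac{\sigma'(Y^i_t/\eps)}{2\eps}\Big)\ud t+\ud B^i_t.
\]
The drift is a bounded continuous function of $Z_t$. So $Z$ has law $\mu^u$ for some $u\in\A$, and it suffices to show that the law of $Y$ converges to $\nu^{b,\eta}$ as $\eps\to0$.

Let $N$ be the martingale part of $Y$. The function $2(1-\eta\sigma^{-2})$ has mean zero over a period, and so is the second derivative of a smooth periodic function $\chi$. Applying It\^o's formula to $\eps^2\chi(Y^i/\eps)$ gives
\[
 \langle N^i\rangle_t-\eta t=\eps^2\left(\chi(Y^i_t/\eps)-\chi(0)\right)-\eps\int_0^t\chi'(Y^i_s/\eps)\ud Y^i_s,
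\]
which tends to zero in $L^2$. Also $\langle N^i,N^j\rangle=0$ for $i\neq j$. Continuous martingales that start at zero and whose brackets converge in probability to $\eta tI$ for every $t$ converge in law to $\sqrt\eta B$ \cite[Theorem 7.1.4]{EK1986}. Since $b$ is Lipschitz, $Y$ is the image of $N$ under a continuous map of $\W$ that does not depend on $\eps$. This proves the claim for Lipschitz $b$.

For general $b\in\A$, choose uniformly bounded Lipschitz fields $b_n$ that converge to $b$ almost everywhere. The relative entropy of $\nu^{b,\eta}$ with respect to $\nu^{b_n,\eta}$ on $\F_t$ is the $\nu^{b,\eta}$-expectation of $(2\eta)^{-1}\int_0^t|b-b_n|^2(X_s)\ud s$. It tends to zero, because $X_s$ has a density for $s>0$. By Pinsker's inequality $\nu^{b_n,\eta}\to\nu^{b,\eta}$, and $\K$ is closed.
\end{proof}

To prove Lemma \ref{lem:graph}, we first treat graphs with only two simple kinds of junction. We then build every other junction from these.

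\begin{proof}[Proof of Lemma \ref{lem:graph}]
\emph{Step 1: standard networks.} Consider a finite directed graph in the plane whose edges are smooth parametrised curves with nonzero velocity, which meet themselves and each other only at vertices. Suppose that it has a source at $0$ with a single edge, and a sink that can be reached from every vertex. We call it a \emph{standard network} if near each vertex other than the source, in suitable orthonormal coordinates $(x,y)$ centred there and up to shifts of time, it has one of the following forms.
\begin{itemize}[itemsep=0pt]
 \item A \emph{split}: one incoming edge $(t,0)$, $t\leq0$, and two outgoing edges $(t,\pm t)$, $t\geq0$.
 \item A \emph{merge}: two incoming edges $(t,\pm t)$, $t\leq0$, and one outgoing edge $(t,0)$, $t\geq0$.
 \item The \emph{sink}: one incoming edge $(t,0)$, $t\leq0$.
\end{itemize}
Let $\nu$ be the law of the route that tosses a fair coin at each visit to a split. We claim that $\nu\in\K$.

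Choose $r$ so small that the boxes $(-3r,3r)\times(-4r,4r)$ around these vertices have disjoint closures that avoid the source, and that the network has the stated form in a neighbourhood of each closed box. In the box of the sink put $b(x,y):=(-\sgn x,0)$. In the other boxes put $b(x,y):=(1,\beta(x)\sgn y)$, where
\[
 \beta:=\mathbf 1_{(0,\infty)}-\mathbf 1_{(-r,0]}\ \text{ at a split},\qquad\beta:=-\mathbf 1_{(-\infty,r)}\ \text{ at a merge}.
\]
Near each point of an edge with $|x|>r$, this field is constant and equals the velocity of the edge. We can therefore extend it to a field $b\in\A$ that is smooth near the network and equals the velocity of the edges on it, except at the points in boxes with $|x|\leq r$. By Lemma \ref{lem:noise}, it suffices to prove that $\nu^{b,\eta}\to\nu$ as $\eta\to0$.

Cut each route at the times when it is in a box with $x=\pm2r$. Consider one of the resulting pieces, and start the diffusion with drift $b$ and noise $\sqrt\eta$ from points that converge to the initial point of the piece as $\eta\to0$. If the piece contains no split, merge or sink, then $b$ is smooth near it. By Gronwall's inequality, the diffusion converges to the piece uniformly in probability.

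A piece through a split or merge has duration $4r$. We may use the formula for $b$ in the box on the whole plane, because the limits found below stay in a compact subset of the box. Then $x_t=x_0+t+\sqrt\eta B^1_t$. By Tanaka's formula and Skorokhod's lemma \cite[Chapter VI]{RY1999}, there is a Brownian motion $\widetilde B$ such that
\[
 |y_t|=\xi_t-\min\Big(0,\min_{s\leq t}\xi_s\Big),\qquad\xi_t:=|y_0|+\int_0^t\beta(x_s)\ud s+\sqrt\eta\widetilde B_t.
\]
As $\eta\to0$, the integral converges uniformly in probability to $\int_0^t\beta(s-2r)\ud s$.

At a merge, $|y_0|\to2r$, so $|y_t|\to(2r-t)^+$ uniformly in probability. Since $y$ keeps its sign until its first zero, the diffusion converges to the piece. At a split, $y_0\to0$, so $|y_t|\to(t-2r)^+$. Moreover $\xi_{2r}\to-r$, so with probability tending to one $y$ has a zero before time $2r$. By the strong Markov property and the symmetry of $b$, changing the sign of $y$ after its first zero preserves the law. Hence each outgoing edge is followed with probability tending to $\frac12$. At the sink, the same formula applied to $x$ gives $|x_t|\to(2r-t)^+$, while $y_t\to0$, uniformly on bounded time intervals.

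Now fix a route $\omega$. It has finitely many pieces, and its cutting times are deterministic. The limits above hold for every convergent family of starting points. Applying the Markov property at the cutting times, we obtain $\liminf_{\eta\to0}\nu^{b,\eta}(O)\geq\nu(\{\omega\})$ for every neighbourhood $O$ of $\omega$. Finitely many distinct routes have disjoint neighbourhoods, and $\nu$ is carried by the countable set of routes. Hence $\liminf_{\eta\to0}\nu^{b,\eta}(O)\geq\nu(O)$ for every open $O\subset\W$, which proves the claim.

\emph{Step 2: roundabouts.} Return to the graph of $\gamma$. By Scheff\'e's lemma, $\nu_p$ depends continuously on $p$ in total variation. So we may assume that $p_e=n_e/N$ with positive integers $n_e$ and $N$. Fix an integer $m\geq2$ and a small $\delta>0$. Around each multiple point, delete the part of the graph in the disc of radius $\delta$. The edges cross the boundary of this disc transversally, in a cyclic order that does not depend on $\delta$.

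Inside the disc draw an oriented circle. Following the cyclic order, attach the edges to it within pairwise disjoint sectors, as follows. An incoming edge joins the circle at a merge. For an outgoing edge $e$, build $n_e$ consecutive \emph{ramps}. A ramp consists of $m$ successive splits, of which the first lies on the circle. The outer branch of each split leads to the next split, along a track that runs outside the circle and parallel to it. The inner branch of the first split is the circle itself. The inner branches of the others merge back into the circle, in order, before the next ramp or incoming edge. The outer branch of the last split is the output of the ramp. The $n_e$ outputs are merged one after another and joined to $e$.

No two edges cross in this construction. By bending the edges near the new vertices and near the sink, we obtain a standard network. Speeds are prescribed only in arbitrarily small neighbourhoods of the vertices and where new arcs join old ones. We can therefore arrange that every new or modified arc has diameter and duration $O(\delta)$. By Step 1, the law of the fair route on this network belongs to $\K$.

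A walk on the circle that arrives at a ramp leaves by its output with probability $q:=2^{-m}$, and otherwise returns to the circle. There are $N$ ramps. So a walk that enters the roundabout leaves by the $j$-th ramp after its point of entry with probability
\begin{equation}\label{eq:ramp}
 \frac{q(1-q)^{j-1}}{1-(1-q)^N},\qquad j=1,\ldots,N.
\end{equation}
Let $\delta\to0$ with $m$ fixed. The network does not change as an abstract graph, and each of its routes converges uniformly to the route that it induces on the graph of $\gamma$. Hence the law $\nu^{(m)}$ of the induced route belongs to $\K$. As $m\to\infty$, \eqref{eq:ramp} tends to $1/N$. Thus the edge $e$ is chosen with probability tending to $n_e/N=p_e$, whichever edge the walk arrived on. It follows that $\nu^{(m)}(\{\omega\})\to\nu_p(\{\omega\})$ for every route $\omega$. By Scheff\'e's lemma, $\nu_p\in\K$.
\end{proof}

The last proof uses intersection local times, see e.g.\ \cite{GHR1984}. We need only a moment bound for their approximations, which we include.

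\begin{proof}[Proof of Lemma \ref{lem:d3}]
By Brownian scaling we may assume that $T_0=6$. On the simplex $0<t_1<t_2<t_3<t_4<6$ define
\[
 \iota(t):=(t_1,\ t_1+t_4-t_3,\ t_1+t_4-t_2,\ t_4),\qquad\Lambda_tw:=(w_{t_3}-w_{t_1},\,w_{t_4}-w_{t_2})\in\R^{2d}.
\]
The involution $\iota$ preserves Lebesgue measure. It exchanges the gaps $t_2-t_1$ and $t_4-t_3$, and fixes the other gaps. Let $t^*:=(1,2,3,5)$, so that $\iota(t^*)=(1,3,4,5)$. Choose a path $w^*$ in $D_0$ that vanishes at times $0,1,2,3,5$ but not at time $4$. Then $\Lambda_{t^*}w^*=0$ and $\Lambda_{\iota(t^*)}w^*\neq0$.

Let $\rho\geq0$ be a continuous function on the simplex with $\rho(t^*)>0$. Let $F\geq0$ be a bounded continuous function of $w|_{[0,6]}$ with $F(w^*)>0$. We take $\rho$ to be supported within distance $1/10$ of $t^*$, and both supports so small that $F$ vanishes off $E$ and
\begin{equation}\label{eq:separated}
 \inf\{|\Lambda_{\iota(t)}w|:\rho(t)F(w)>0\}>0.
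\end{equation}
Let $\varphi_\eps$ denote the centred Gaussian density with covariance $\eps I$, in any dimension, and put
\[
 \psi_\eps:=\mathbf 1_E\int\left(\rho(t)-\rho(\iota(t))\right)\varphi_\eps(\Lambda_tX)\ud t.
\]

\emph{Step 1: the $\psi_\eps$ are bounded in $L^2(\mu^0)$.} Up to a constant, $|\psi_\eps|$ is at most a sum of two products of two variables of the form $\alpha:=\int_{I\times J}\varphi_\eps(X_t-X_s)\ud s\ud t$, where the bounded intervals $I$ and $J$ lie to the left and right of some time $m$. It suffices to bound $\E^0[\alpha^4]$. For $s\in I^4$ and $t\in J^4$, let $C_s$ and $C'_t$ be the $4\times4$ matrices with entries $\min(m-s_i,m-s_j)$ and $\min(t_i-m,t_j-m)$. By independence of the increments before and after $m$,
\[
 \E^0[\alpha^4]=(2\pi)^{-2d}\int_{I^4\times J^4}\det(\eps I+C_s+C'_t)^{-d/2}\ud s\ud t
 \leq\int_{I^4}(\det C_s)^{-d/4}\ud s\int_{J^4}(\det C'_t)^{-d/4}\ud t.
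\]
Here we used that the first determinant dominates each of the other two. Each of those is the product of the four successive gaps between $m$ and the ordered times. The integrals are finite, since $d/4<1$.

Let $\psi$ be a weak limit of $\psi_\eps$ in $L^2(\mu^0)$ along a sequence $\eps\to0$. We may take $\psi$ to be $\F_6$-measurable and zero off $E$.

\emph{Step 2: $\psi\neq0$.} The Gaussian vector $\Lambda_tX$ has a nondegenerate density $q_t$. By Gaussian regression, $X=\Pi_tX+K_t\Lambda_tX$ on $[0,6]$, where $K_t$ is a deterministic linear map from $\R^{2d}$ to path space that depends continuously on $t$, and $\Pi_tX$ is independent of $\Lambda_tX$. Hence
\[
 \E^0[F\varphi_\eps(\Lambda_tX)]=\int\varphi_\eps(y)q_t(y)\E^0[F(\Pi_tX+K_ty)]\ud y\longrightarrow q_t(0)\E^0[F(\Pi_tX)].
\]
The limit is continuous in $t$. It is positive at $t^*$, because $\Pi_{t^*}w^*=w^*$ and Wiener measure has full support. By \eqref{eq:separated}, the contribution of $\rho\circ\iota$ to $\E^0[F\psi_\eps]$ tends to zero. Fatou's lemma now gives $\E^0[F\psi]>0$.

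\emph{Step 3: orthogonality.} For smooth compactly supported $v:\R^d\to\R^d$ and $k:\R^d\to\R$, let
\[
 Z_{v,k}:=\int_0^6v(X_t)\cdot\mathrm{d}X_t+\int_0^6k(X_t)\ud t.
\]
Then $\exp(Z_{v,k})\in L^2(\mu^0)$. Let $P_s(x,y)$ be the Dirichlet heat kernel on the ball $D_0$ of the operator $\frac12\sum_i\partial_i^2+v\cdot\nabla+k+\frac12|v|^2$. It is continuous, and bounded for $s$ in compact subsets of $(0,\infty)$. By the Girsanov and Feynman--Kac formulas, the law of $(X_{t_1},\ldots,X_{t_4},X_6)$ under the measure $\mathbf 1_E\exp(Z_{v,k})\mu^0$ has a density that is a product of five such kernels. By dominated convergence,
\[
 \E^0[\psi\exp(Z_{v,k})]=\int\left(\rho(t)-\rho(\iota(t))\right)\Theta(t)\ud t,
\]
where
\[
 \Theta(t):=\int_{D_0^3}P_{t_1}(0,x)P_{t_2-t_1}(x,y)P_{t_3-t_2}(y,x)P_{t_4-t_3}(x,y)P_{6-t_4}(y,z)\ud x\ud y\ud z.
\]
The involution $\iota$ exchanges the second and fourth factors. Hence $\Theta\circ\iota=\Theta$, and therefore $\E^0[\psi\exp(Z_{v,k})]=0$.

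\emph{Step 4: conclusion.} Let $\mathcal G$ be the $\sigma$-algebra generated by $E$ and all the $Z_{v,k}$. The latter form a vector space. By uniqueness of Laplace transforms, $\psi$ is orthogonal to every bounded function of finitely many of them. Since $\psi$ vanishes off $E$, the monotone class theorem gives $\E^0[\psi\mid\mathcal G]=0$. With the convention $\sgn0=0$, put
\[
 \xi:=\sgn\psi-\E^0[\sgn\psi\mid\mathcal G].
\]
This variable has a bounded $\F_6$-measurable version that vanishes off $E$, so $\xi=\phi_\tau$ for a bounded Borel $\phi$. It is not almost surely zero, because $\E^0[\xi\psi]=\E^0|\psi|>0$. Finally, every $u\in\A$ is an almost everywhere limit of uniformly bounded, smooth, compactly supported fields. So the Girsanov density of $\mu^u$ on $\F_6$ is $\mathcal G$-measurable up to null sets. Since $\E^0[\xi\mid\mathcal G]=0$, we conclude that $R_\phi(u)=0$.
\end{proof}

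\end{document}
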